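# When Unit-Vector Control Needs Saturating Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what unit vector control gains by letting the actuators saturate. The plant is an integrator with $n$ states, $m\ge n$ bounded inputs, and a constant input matrix $B$ lying in a known polytope. We prove that some polytopes can be stabilized by a saturating gain, but by no gain that avoids saturation, if and only if $n\ge2$ and $m\ge3$. In particular, this happens for square plants of every order $n\ge3$. For these polytopes, no gain $K$ makes every $BK$ Hurwitz. In contrast, when $B$ is known and has full row rank, avoiding saturation multiplies the optimal worst-case reaching time by at most $\sqrt{n(m-n+1)/m}$. This factor is attained for $m\le n+1$, and it is optimal up to an absolute constant in all dimensions.

## I. Introduction

Unit vector control (UVC) is one of the simplest multivariable sliding mode laws, and it provides finite-time convergence with a bounded input. For polytopic uncertain plants, its gain can be computed from linear matrix inequalities (LMIs) [2], as can the gains of super-twisting algorithms [3].

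Since the UVC signal is bounded, saturation can always be prevented by reducing the gain. Vitório et al. [1] chose instead to let the actuators saturate, and proposed LMI conditions for that situation. Their conditions make $BK$ Hurwitz on the whole polytope. This is also the stability condition for UVC without saturation [4], so each of their gains can be scaled down to a stabilizing gain that never saturates. Two questions therefore remain: *(i)* Can saturation stabilize an uncertain plant that UVC cannot stabilize without it? *(ii)* How much reaching time can saturation save?

For saturated linear feedback, the first answer would be negative, because saturation is inactive near the origin. Under UVC, saturation depends only on the direction of the state, so it acts at every scale.

Nonlinear feedback is known to outperform linear feedback in some robust problems. Petersen [5] showed this for quadratic stabilization, and Blanchini and Megretski [6] for time-varying uncertainty. Shakouri et al. [7] recently exhibited compact families of discrete-time plants that need nonlinear dynamic feedback. In those works the designer chooses the nonlinearity. Here it is fixed by the actuators, the uncertainty is constant and convex, and only the gain is free. The contributions are the following:

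- We determine all dimensions in which saturation can be indispensable for UVC (Theorem 1). For the resulting polytopes, every design condition that makes $BK$ Hurwitz is infeasible.
- For the square case, which is the main difficulty, we construct in every order $n\ge3$ a polytope of nonsingular matrices that one relay law stabilizes, although the inverses of its vertices sum to zero.
- For a known plant of full row rank, we bound the reaching time lost by avoiding saturation (Theorem 2).

**Outline.** Section II states the problems, Section III solves them, Section IV gives two examples, and Section V concludes.

**Notation.** The Euclidean and spectral norms are $\|\cdot\|$, and $\|\cdot\|_1$ is the sum norm. The subscript $(\ell)$ selects an entry of a vector or a row of a matrix. The vectors $e_j$ form the standard basis, $\operatorname{adj}X$ is the adjugate of $X$, and $\Lambda$ is the unit simplex of $\mathbb R^N$. For matrices $X_1,\dots,X_N$ and $\alpha\in\Lambda$, we write $X(\alpha)=\sum_i\alpha_iX_i$. The set-valued sign $\operatorname{Sgn}$ acts entrywise, with $\operatorname{Sgn}(0)=[-1,1]$.

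## II. Problem Formulation

Consider the closed-loop system of [1],

$$\dot\sigma=B\operatorname{sat}(u),\qquad u=K\frac{\sigma}{\|\sigma\|},\tag{1}$$

where $\sigma\in\mathbb R^n$, $u\in\mathbb R^m$, and $B$ is a constant unknown element of $\mathcal B=\operatorname{co}\{B_1,\dots,B_N\}$. The saturation levels are absorbed into $B$ and $K$, so $\operatorname{sat}$ clips each entry to $[-1,1]$.

Let $T(K)\in(0,\infty]$ be the supremum of the reaching time over $B\in\mathcal B$ and $\|\sigma(0)\|=1$. We say that $K$ *stabilizes* $\mathcal B$ if $T(K)<\infty$.

If $\sigma(t)$ solves (1), so does $\lambda\sigma(t/\lambda)$ for $\lambda>0$. A stabilizing gain therefore brings every state to the origin within time $T(K)\|\sigma(0)\|$. Since the speed is bounded, $\|\sigma(t)\|$ meanwhile stays below a fixed multiple of $\|\sigma(0)\|$. Hence no solution leaves the origin, which is globally finite-time stable.

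Stabilization requires every $B\in\mathcal B$ to have full row rank, since otherwise a nonzero linear function of $\sigma$ is conserved. We thus assume $m\ge n$.

A gain is *non-saturating* if $\|K_{(\ell)}\|\le1$ for all $\ell$, which means that $\operatorname{sat}(u)=u$ for all $\sigma\neq0$. Define

$$T_{\rm sat}=\inf_KT(K),\qquad T_{\rm ns}=\inf_{K\text{ non-saturating}}T(K).$$

We say that $\mathcal B$ *requires saturation* if $T_{\rm sat}<\infty$ and $T_{\rm ns}=\infty$.

**Problem 1.** Find all $(n,m)$ for which some polytope requires saturation.

**Problem 2.** For $\mathcal B=\{B\}$, bound $T_{\rm ns}/T_{\rm sat}$ in terms of $n$ and $m$.

## III. Main Results

### A. Preliminary results

The first lemma is the usual time rescaling of UVC (cf. [4]).

**Lemma 1.** For a non-saturating gain, the reaching time from $\sigma_0\ne0$ is $\int_0^\infty\|e^{BKs}\sigma_0\|\,ds$. Consequently, $T_{\rm ns}<\infty$ if and only if some $K$ makes $BK$ Hurwitz for all $B\in\mathcal B$.

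*Proof.* With $t(s)=\int_0^s\|e^{BKs'}\sigma_0\|\,ds'$, the solution of (1) is $\sigma(t(s))=e^{BKs}\sigma_0$. The value $t(\infty)$ is finite for all $\sigma_0$ exactly when $BK$ is Hurwitz. For $\|\sigma_0\|=1$, it is uniformly bounded on compact sets of Hurwitz matrices. Finally, any gain becomes non-saturating after multiplication by a small positive scalar. ∎

For large gains, (1) approaches a relay system

$$\dot x=-Bs,\qquad s\in\operatorname{Sgn}(Cx),\tag{2}$$

where $C\in\mathbb R^{m\times n}$. A solution of (2) is an absolutely continuous $x$ on $[0,\infty)$ that satisfies it almost everywhere with a measurable $s$. The next lemma follows the standard robustness argument for homogeneous inclusions (cf. [9]).

**Lemma 2.** Suppose that, for every $B\in\mathcal B$, every solution of (2) satisfies $\inf_t\|x(t)\|=0$. Then $\mathcal B$ has a neighborhood $\mathcal N$ such that, for all large $k$, the gain $K=-kC$ stabilizes every polytope contained in $\mathcal N$.

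*Proof.* We claim that some positive integer $q$ has the following property: if $k\ge q$ and $\operatorname{dist}(B,\mathcal B)\le1/q$, then every solution of (1) starting on the unit sphere attains the norm $1/2$ within time $q$.

Otherwise, each $q$ provides a gain $k_q\ge q$, a matrix $B^q$, and a solution $x_q$ from the unit sphere with $\|x_q\|>1/2$ on $[0,q]$. These solutions are uniformly Lipschitz. Along a subsequence, $B^q\to B\in\mathcal B$, $x_q\to x$ locally uniformly, and $s_q=\operatorname{sat}(k_qCx_q/\|x_q\|)$ converges weakly on bounded intervals to some $s$ with entries in $[-1,1]$.

Wherever $(Cx(t))_{(\ell)}\ne0$, the $\ell$-th entry of $s_q(t)$ eventually equals its sign. Hence $x$ solves (2) with $\|x\|\ge1/2$, which is a contradiction.

Applying the claim repeatedly, with scaling, gives $T(K)\le q(1+\frac12+\frac14+\cdots)=2q$. ∎

### B. A stability condition for square relay systems

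Let $m=n\ge3$ and fix an invertible $C$. We use a Lyapunov function of the type considered in [8],

$$V(x)=\|Cx\|_1,\qquad\mathcal O=\{x:V(x)\le1\}.$$

Its subdifferential is $\partial V(x)=C^\top\operatorname{Sgn}(Cx)$. Every $p\in\partial V(x)$ satisfies $p^\top x=V(x)$ and $p^\top y\le1$ for all $y\in\mathcal O$.

The plants will be built from their inverses. For $i=1,\dots,N$, let $A_i$ be symmetric and let $\Omega_i$ be skew-symmetric of rank two, with range $R_i$. These matrices depend on a small parameter $\delta>0$. For a second parameter $\varepsilon>0$, set

$$G_i=A_i-\varepsilon^{-1}\Omega_i,\qquad H_i=G_i^{-1},\qquad B_i=H_iC^\top.\tag{3}$$

We make three assumptions, in which $c$ does not depend on $\delta$.

**(A1)** $\|A_i\|\le c$, $\;1/c\le\|\Omega_i\|\le c$, and $x^\top A_ix\ge\|x\|^2/c$ for $x\in\ker\Omega_i$.

Write $A_i$ in blocks $A_{11},A_{12},A_{21},A_{22}$, and $\Omega_i=\operatorname{diag}(0,\Omega_0)$, in an orthonormal basis adapted to $\ker\Omega_i\oplus R_i$. For small $\varepsilon$, block inversion gives

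$$H_i=\operatorname{diag}(A_{11}^{-1},0)+\varepsilon\,U(\varepsilon D-\Omega_0)^{-1}U^\top,$$

where $U^\top=[-A_{21}A_{11}^{-1}\;\;I_2]$ and $D=A_{22}-A_{21}A_{11}^{-1}A_{12}$. Thus $H_i$ is analytic at $\varepsilon=0$, and

$$H_i=S_i+\varepsilon Y_i+O(\varepsilon^2),\quad S_i=S_i^\top\succeq0,\quad\ker S_i=R_i,\quad Y_i^\top=-Y_i.\tag{4}$$

By (A1), the bounds on $S_i$, $Y_i$ and the remainder are uniform in $\delta$. Comparing coefficients in $(\varepsilon A_i-\Omega_i)H_i=\varepsilon I$ yields

$$\Omega_iS_i=0,\qquad-\Omega_iY_i=I-A_iS_i.\tag{5}$$

**(A2)** For each $i$, there is $q_i\in R_i$ such that the maximizers of $q_i^\top x$ over $\mathcal O$ form an edge $[a_i,b_i]$ with $0<|a_i^\top\Omega_ib_i|\le c\delta$.

**(A3)** For each fixed $\delta$ and each $\bar\alpha\in\Lambda$ that is not a vertex, $\operatorname{rank}S(\bar\alpha)\ge n-1$. Moreover, $\det H(\alpha)>0$ for all $\alpha\in\Lambda$ and $\varepsilon>0$ with $(\alpha,\varepsilon)$ close enough to $(\bar\alpha,0)$.

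Assumption (A2) is where saturation helps. Near a vertex of the polytope, the state rotates slowly, and (A2) forces it to cross a whole edge of $\mathcal O$ in a small fraction of each turn. This fast crossing dissipates more than the $O(\varepsilon^2)$ terms can supply.

**Lemma 3.** Suppose that (A1)–(A3) hold for all small $\delta>0$. If $\delta$ is small enough, and then $\varepsilon$ is small enough, the polytope generated by the matrices $B_i$ in (3) satisfies the hypothesis of Lemma 2.

*Proof.* System (2) reads $\dot x=-H(\alpha)p$ with $p\in\partial V(x)$. Since $(C\dot x)_{(\ell)}=0$ almost everywhere on the set where $(Cx)_{(\ell)}=0$, we have $\dot V=p^\top\dot x$ almost everywhere. As $p$ is bounded, (4) gives

$$\dot V\le-p^\top S(\alpha)p+c_0\varepsilon^2,\tag{6}$$

with $c_0$ independent of $\delta$.

Fix $\delta$, and suppose that the conclusion fails for arbitrarily small $\varepsilon$. We show that this imposes a positive lower bound on $\delta$.

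There is a sequence $(\alpha,\varepsilon)\to(\bar\alpha,0)$, whose index we omit, with solutions satisfying $\inf_tV(x(t))>0$. Start each solution at a time when $V$ is close to its infimum, and rescale it, so that

$$V(x(0))=1,\qquad V(x(t))\ge1-\varepsilon^2\quad\text{for all }t\ge0.\tag{7}$$

**Case 1: $\bar\alpha$ is not a vertex.** Consider the compact set of pairs $(x,p)$ with $V(x)=1$ and $p\in\partial V(x)$. If $p^\top S(\bar\alpha)p=0$ at such a pair, then $p$ spans $\ker S(\bar\alpha)$ by (A3). In that case $\operatorname{adj}(S(\bar\alpha))p=\lambda p$, where $\lambda>0$ is the product of the nonzero eigenvalues, and so $p^\top\operatorname{adj}(S(\bar\alpha))x=\lambda$.

Write $H=H(\alpha)$, which tends to $S(\bar\alpha)$. By compactness and homogeneity, there is $\eta>0$ such that, far enough along the sequence,

$$\max\left\{p^\top S(\alpha)p,\ \frac{p^\top\operatorname{adj}(H)x}{V(x)}\right\}\ge\eta\tag{8}$$

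for all $x\ne0$ and $p\in\partial V(x)$. Also, $\det H>0$ by (A3). Let $M=(c_0+1)/\eta$ and

$$W(x)=V(x)^2+\frac{M\varepsilon^2}{\det H}\|\operatorname{adj}(H)x\|^2\ge0.$$

Since $\operatorname{adj}(H)\dot x=-(\det H)p$, it follows from (6) that

$$\frac{\dot W}{2V}\le-p^\top S(\alpha)p+c_0\varepsilon^2-M\varepsilon^2\frac{p^\top\operatorname{adj}(H)x}{V}.$$

If the first term in (8) is at least $\eta$, the right-hand side is at most $-\eta+O(\varepsilon^2)$. If the second is, the right-hand side is at most $-\varepsilon^2$. For small $\varepsilon$, (7) therefore gives $\dot W\le-2\varepsilon^2(1-\varepsilon^2)$ for almost all $t\ge0$. This contradicts $W\ge0$.

**Case 2: $\bar\alpha$ is the $i$-th vertex.** Let $\varrho=\max_{x\in\mathcal O}\|x\|$ and $\tau_0=4\pi c\varrho^2$. Put $\xi(\tau)=x(\tau/\varepsilon)$ on $[0,\tau_0]$, and regard $p$ as a function of $\tau$. By (6) and (7),

$$1-\varepsilon^2\le V(\xi)\le1+c_0\tau_0\varepsilon,\qquad\int_0^{\tau_0}p^\top S(\alpha)p\,d\tau\le(c_0\tau_0+1)\varepsilon^2.\tag{9}$$

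By (4),

$$\xi'=-\varepsilon^{-1}S(\alpha)p-Y(\alpha)p+O(\varepsilon).\tag{10}$$

Every $S\succeq0$ satisfies $\|Sp\|^2\le\|S\|\,p^\top Sp$. Hence (9) and (10) imply

$$\int_0^{\tau_0}\|\xi'\|^2d\tau\le c_1,\tag{11}$$

where $c_1$ is independent of $\delta$.

Let $\tilde S=S(\alpha)-\alpha_iS_i$, so that $0\preceq\tilde S\preceq S(\alpha)$ and $\tilde S\to0$. The same inequality and (9) show that $\varepsilon^{-1}\tilde Sp\to0$ and $S_ip\to0$ in $L^2$. Multiplying (10) by $\Omega_i$ and using (5), we obtain

$$\Omega_i\xi'-p\to0\quad\text{in }L^2.$$

By (11), along a subsequence, $\xi\to\bar\xi$ uniformly and $\xi'\to\bar\xi'$ weakly in $L^2$. The limit also satisfies (11), and $p$ converges weakly to $\bar p=\Omega_i\bar\xi'$, which takes values in $R_i$. Passing to the limit gives, almost everywhere,

$$\bar\xi\in\mathcal O,\qquad\bar p^\top y\le1\ \text{ for all }y\in\mathcal O,\qquad\bar p^\top\bar\xi=\bar\xi^\top\Omega_i\bar\xi'=1.\tag{12}$$

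Let $\Pi_i$ be the orthogonal projection onto the plane $R_i$. By (12) and continuity, $\Pi_i\bar\xi$ stays on the boundary of the polygon $\Pi_i\mathcal O$. By the last equality in (12), it turns in a fixed direction and sweeps area at the constant rate $1/(2\|\Omega_i\|)$. The polygon has area at most $\pi\varrho^2$, so at least two turns are completed by time $\tau_0$.

By (A2), the segment $\Pi_i[a_i,b_i]$ is a side of this polygon. Its preimage in $\mathcal O$ is $[a_i,b_i]$, on which $\Pi_i$ is injective. The triangle formed by this side and the origin has area $|a_i^\top\Omega_ib_i|/(2\|\Omega_i\|)$. Thus $\bar\xi$ travels from one end of $[a_i,b_i]$ to the other in time $|a_i^\top\Omega_ib_i|\le c\delta$. The Cauchy–Schwarz inequality and (11) give

$$\|a_i-b_i\|^2\le c\,c_1\delta.$$

Since $\mathcal O$ is a fixed polytope, this is impossible for small $\delta$. ∎

### C. The dimensions in which saturation can be required

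**Theorem 1.** Let $m\ge n\ge1$. There is a polytope $\mathcal B\subset\mathbb R^{n\times m}$ that requires saturation if and only if $n\ge2$ and $m\ge3$. In these dimensions, such polytopes include a nonempty open set of polytopes in the Hausdorff metric.

*Proof.* We distinguish four cases.

**Case 1: $n=1$, or $n=m=2$.** Suppose that $T_{\rm sat}<\infty$, so that all $B\in\mathcal B$ have full row rank. By Lemma 1, it suffices to make every $BK$ Hurwitz. If $n=1$, separating $\mathcal B$ from the origin gives $K$ with $BK<0$ on $\mathcal B$.

If $n=m=2$, the determinant has constant sign on $\mathcal B$. After reversing one input if necessary, it is positive. The linear map $z(B)=(B_{11}+B_{22},\,B_{21}-B_{12})$ satisfies $\|z(B)\|^2\ge4\det B>0$. By separation, there are $a,b$ with $az_{(1)}+bz_{(2)}<0$ on $\mathcal B$. Then

$$K=\begin{bmatrix}a&b\\-b&a\end{bmatrix}$$

gives $\operatorname{tr}BK<0$ and $\det BK>0$, so $BK$ is Hurwitz.

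**Case 2: $m>n\ge2$.** Let $B_0$ have the columns $e_1,\ e_2,\ -e_1-e_2,\ e_3,\dots,e_n$, followed by $m-n-1$ zero columns. For $i=1,2,3$, obtain $B_i$ by multiplying the $i$-th column of $B_0$ by $-1/2$.

A nonzero $n\times n$ minor of $B_0$ uses exactly two of the first three columns. At the three vertices, it is multiplied by $1$, $-1/2$ and $-1/2$ in some order. The Cauchy–Binet formula therefore gives

$$\det B_1K+\det B_2K+\det B_3K=0\quad\text{for every }K.$$

All Hurwitz matrices of order $n$ have determinants of the same sign, so $T_{\rm ns}=\infty$.

Now take $C=B_0^\top$ and $y=Cx$. The first three entries of $y$ sum to zero, so each has modulus at most $\|y\|_1/2$. For $s\in\operatorname{Sgn}(y)$,

$$x^\top B_is=\|y\|_1-\tfrac32|y_{(i)}|\ge\tfrac14\|y\|_1\ge\tfrac14\|x\|.\tag{13}$$

By convexity, $\|x\|$ decreases at rate at least $1/4$ along (2) while $x\ne0$. Lemma 2 gives $T_{\rm sat}<\infty$.

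In the two remaining cases, we construct data satisfying (A1)–(A3) and

$$\sum_iA_i=0,\qquad\sum_i\Omega_i=0.\tag{14}$$

This is enough. Lemmas 2 and 3 give $T_{\rm sat}<\infty$, while (3) and (14) give $\sum_iB_i^{-1}=0$. If every $B_iK$ were Hurwitz, every $K^{-1}B_i^{-1}$ would have negative trace, although these matrices sum to zero. Hence $T_{\rm ns}=\infty$.

**Case 3: $m=n=3$.** Let

$$C=\frac12\begin{bmatrix}0&1&1\\1&0&1\\1&1&0\end{bmatrix},$$

so that $V(x)=\max\{|x_{(1)}|,|x_{(2)}|,|x_{(3)}|,|x_{(1)}+x_{(2)}+x_{(3)}|\}$. We use six indices $i=(j,\pm)$, with $j$ taken modulo 3, and define

$$\nu_i=\pm e_j+\delta(2e_{j+1}+e_{j+2}-3e_j),\qquad\Omega_ix=\nu_i\times x,\qquad A_i=I-3e_{j+2}e_{j+2}^\top.$$

Then (14) holds. Assumption (A1) holds because $\ker\Omega_i$ is spanned by $\nu_i$, and both $\|\nu_i\|$ and $\nu_i^\top A_i\nu_i$ tend to $1$ as $\delta\to0$.

For (A2), cyclic symmetry allows us to take $j=3$. The vector $q_i=(1,-2,0)$ is orthogonal to $\nu_i=(2\delta,\delta,\pm1-3\delta)$, so it lies in $R_i$. Its maximizers over $\mathcal O$ form the edge from $a_i=(1,-1,1)$ to $b_i=(1,-1,-1)$, and $|a_i^\top\Omega_ib_i|=6\delta$.

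For (A3), note that $S_i=\nu_i\nu_i^\top/(\nu_i^\top A_i\nu_i)$. Any three of the $\nu_i$ are linearly independent for small $\delta>0$. This is clear when their values of $j$ differ. Otherwise, two of them span $\operatorname{span}\{e_j,\,2e_{j+1}+e_{j+2}\}$, a plane that contains neither $e_{j+1}$ nor $e_{j+2}$. Consequently, $S(\bar\alpha)\succ0$ if $\bar\alpha$ has at least three positive entries, and (A3) holds at such points.

Suppose that $\bar\alpha$ has exactly two positive entries, $\bar\alpha_i=s$ and $\bar\alpha_h=t$. Then $S(\bar\alpha)$ has rank two. Changing the sign of $\varepsilon$ transposes $H(\alpha)$, so its determinant is even in $\varepsilon$, and

$$\det H(\alpha)=\det S(\alpha)+\varepsilon^2f(\alpha,\varepsilon)$$

with $f$ continuous. Since $\det S(\alpha)\ge0$ on $\Lambda$, it suffices to prove $f(\bar\alpha,0)>0$.

We have $H(\bar\alpha)=H_i(tG_i+sG_h)H_h$. For symmetric $A$ and $\Omega x=\nu\times x$, we also have $\det(A-\varepsilon^{-1}\Omega)=\det A+\varepsilon^{-2}\nu^\top A\nu$. Therefore,

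$$f(\bar\alpha,0)=\frac{\nu^\top A\nu}{(\nu_i^\top A_i\nu_i)(\nu_h^\top A_h\nu_h)},\qquad\nu=t\nu_i+s\nu_h,\quad A=tA_i+sA_h.$$

If $i$ and $h$ share the same $j$, then $\nu=\gamma e_j+\delta(2e_{j+1}+e_{j+2})$ for some $\gamma$, and $\nu^\top A\nu=\gamma^2+2\delta^2>0$. Otherwise, we may assume that they correspond to $j$ and $j+1$, respectively. Then

$$\nu^\top A\nu=t^2(t-2s)+s^2(t+s)+O(\delta)=t(t-s)^2+s^3+O(\delta).$$

The polynomial on the right has a positive minimum on the segment $s,t\ge0$, $s+t=1$. This proves (A3) for small $\delta$.

**Case 4: $m=n\ge4$.** Let $C=I$ and take $j$ modulo $n$. Choose vectors $v_j,w_j,v_j',w_j'$ within distance $\delta^2$ of

$$e_j+e_{j+1},\qquad e_{j+2}+\delta e_j,\qquad0,\qquad0,$$

respectively. For the $N=4n$ indices $i=(j,t)$ with $t\in\{0,1,2,3\}$, set

$$v_{jt}=v_j+tv_j',\qquad w_{jt}=w_j+tw_j',\qquad\Omega_i=(-1)^t\binom3t\left(v_{jt}w_{jt}^\top-w_{jt}v_{jt}^\top\right).$$

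A third finite difference annihilates quadratic polynomials in $t$, so $\sum_i\Omega_i=0$.

We choose the vectors so that any two of the planes $R_i=\operatorname{span}\{v_{jt},w_{jt}\}$ meet only at the origin. A generic choice does this: each requirement is the nonvanishing of a Gram determinant of four vectors, which is a nonzero polynomial in the chosen vectors because $n\ge4$. By (4), $S(\bar\alpha)\succ0$ whenever $\bar\alpha$ is not a vertex, so (A3) will hold for any $A_i$ satisfying (A1).

Let $\Sigma=\sum_i\Pi_i$, where $\Pi_i$ projects orthogonally onto $R_i$. As $\delta\to0$, the plane $R_i$ tends to one containing $e_{j+2}$, so $\Sigma\succeq I$ for small $\delta$. Define

$$A_i=I-\frac N2\left(\Pi_i\Sigma^{-1}+\Sigma^{-1}\Pi_i\right).$$

These matrices are uniformly bounded, sum to zero, and satisfy $x^\top A_ix=\|x\|^2$ on $\ker\Omega_i$. This gives (A1) and (14).

Finally, the entries $j$ and $j+1$ differ by $O(\delta^2)$ in $v_{jt}$, and by $\delta+O(\delta^2)$ in $w_{jt}$. For some $\lambda=O(\delta)$, they are therefore equal in

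$$q_i=v_{jt}+\lambda w_{jt}=e_j+e_{j+1}+O(\delta).$$

The maximizers of $q_i^\top x$ over $\mathcal O$ form the edge $[e_j,e_{j+1}]$, and $|e_j^\top\Omega_ie_{j+1}|=\binom3t\delta+O(\delta^2)$. This gives (A2).

**Openness.** In Cases 2–4, Lemma 2 provides a neighborhood $\mathcal N$ of $\mathcal B$. Choose a polytope $\mathcal B'$ in the interior of $\mathcal N$ that contains $\mathcal B$ in its own interior. Every polytope close enough to $\mathcal B'$ contains $\mathcal B$ and is contained in $\mathcal N$, so it requires saturation. ∎

### D. The reaching time saved for a known plant

Without uncertainty, the advantage of saturation is finite, and it is limited by the number $m-n$ of redundant actuators.

**Theorem 2.** Let $\mathcal B=\{B\}$, where $B\in\mathbb R^{n\times m}$ has full row rank, and let $r=\min_{\|p\|=1}\|B^\top p\|_1$. Then

$$T_{\rm sat}=\frac1r,\qquad T_{\rm ns}=\min_{BL=I}\max_\ell\|L_{(\ell)}\|,\tag{15}$$

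and

$$1\le\frac{T_{\rm ns}}{T_{\rm sat}}\le\kappa(n,m):=\sqrt{\frac{n(m-n+1)}m}.\tag{16}$$

For $m\le n+1$, some $B$ attains the upper bound. For all $m\ge n$, some $B$ has ratio at least $c_2\kappa(n,m)$, where $c_2>0$ is an absolute constant.

*Proof.* **Formulas (15).** Let $p$ attain $r$ and take $\sigma(0)=p$. Every admissible input gives $p^\top\dot\sigma\ge-r$, so $T_{\rm sat}\ge1/r$. Conversely,

$$y\operatorname{sat}(ky)\ge|y|-\frac1{4k}\qquad(y\in\mathbb R,\ k>0).\tag{17}$$

Thus $K=-kB^\top$ gives $\frac d{dt}\|\sigma\|\le-r+m/(4k)$, and $k\to\infty$ proves the first formula.

If $BL=I$ and $\rho=\max_\ell\|L_{(\ell)}\|$, then $K=-L/\rho$ is non-saturating and $T(K)=\rho$. Conversely, let $K$ be non-saturating and stabilizing. Since $(BK)^{-1}=-\int_0^\infty e^{BKs}ds$, Lemma 1 gives $\|(BK)^{-1}\|\le T(K)$. Hence the rows of the right inverse $L=K(BK)^{-1}$ have norm at most $T(K)$.

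**Upper bound.** By the minimax theorem,

$$T_{\rm ns}^2=\sup_wg(w),\qquad g(w)=\inf_{BL=I}\sum_\ell w_\ell\|L_{(\ell)}\|^2,$$

where $w$ ranges over probability vectors. Since $g$ is concave and nonnegative, it suffices to consider $w$ with positive entries. Let $Z=B\operatorname{diag}(w)^{-1/2}$. Weighted least squares gives $g(w)=\operatorname{tr}\big((ZZ^\top)^{-1}\big)$.

Below, $E$ and $J$ range over subsets of $\{1,\dots,m\}$ of sizes $n$ and $n-1$, and $Z_E,Z_J$ are the corresponding column submatrices. Define $p_J$ by $p_J^\top x=\det[Z_J\;\,x]$. By the Cauchy–Binet formula, the numbers $\pi_E=(\det Z_E)^2/\det(ZZ^\top)$ sum to one, and

$$g(w)=\frac{\sum_J\|p_J\|^2}{\det(ZZ^\top)}.$$

Moreover, $r\|p_J\|\le\|B^\top p_J\|_1=\sum_{\ell\notin J}\sqrt{w_\ell}\,|\det Z_{J\cup\{\ell\}}|$. It follows that

$$r^2g(w)\le\sum_J\Big(\sum_{\ell\notin J}\sqrt{w_\ell\,\pi_{J\cup\{\ell\}}}\Big)^2.\tag{18}$$

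Put $w(E)=\sum_{\ell\in E}w_\ell$ and $\theta=\sum_E\pi_Ew(E)$. Applying the Cauchy–Schwarz inequality to the inner sum in two ways gives

$$r^2g(w)\le(m-n+1)\sum_J\sum_{\ell\notin J}w_\ell\,\pi_{J\cup\{\ell\}}=(m-n+1)\theta,$$

$$r^2g(w)\le\sum_J\big(1-w(J)\big)\sum_{\ell\notin J}\pi_{J\cup\{\ell\}}=n-(n-1)\theta.$$

Use the first bound if $\theta\le n/m$, and the second otherwise. Either way, $r^2g(w)\le\kappa(n,m)^2$, which proves (16).

**Sharpness.** For $m=n$, we have $\kappa=1$. For $m>n$, we start from matrices with orthonormal rows. Every right inverse of such a matrix has squared Frobenius norm at least $n$, so $T_{\rm ns}\ge\sqrt{n/m}$.

For $m=n+1$, let the row space consist of the vectors $y$ with zero sum. These satisfy $\|y\|^2\le\|y\|_1\max_\ell|y_{(\ell)}|\le\|y\|_1^2/2$. Thus $r\ge\sqrt2$, and the ratio is at least $\sqrt{2n/(n+1)}=\kappa(n,n+1)$.

In general, let $d=\min\{n,m-n\}$. Kashin's theorem [12] provides a $d$-dimensional subspace of $\mathbb R^{2d}$ on which $\|y\|_1\ge c_3\sqrt d\,\|y\|$, with $c_3>0$ absolute. Let the rows of $B_0$ be an orthonormal basis of this subspace. Take $B=\operatorname{diag}(B_0,c_3\sqrt d\,I_{n-d})$, completed with zero columns.

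Then $r\ge c_3\sqrt d$. Every right inverse of $B$ contains a right inverse of $B_0$ as a block, so $T_{\rm ns}\ge1/\sqrt2$. Since $\kappa^2\le\min\{n,m-n+1\}\le2d$, the ratio is at least $c_3\kappa/2$. ∎

**Remark 1.** The closest earlier bounds come from Banach space theory. By (15), the ratio in (16) is at most the norm of any projection of $\ell_1^m$ onto the row space of $B$. The theorem of König, Lewis and Lin [10] therefore bounds it by

$$\frac nm+\frac{\sqrt{(m-1)n(m-n)}}m.$$

This has the same order as $\kappa$, but it is strictly larger whenever $1<n<m$. For $m=n+1$ it equals $\kappa^2$, whereas the exact value $\kappa$ coincides with Jung's constant. For fixed $n\ge2$ and very large $m$, the projection constant of Euclidean space [11], asymptotic to $\sqrt{2n/\pi}$, gives a better bound than (16).

The weights $\pi_E$ are those of volume sampling [13]. The estimate of the right-hand side of (18) is known in physics as an occupation bound for hard-core bosons [14].

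## IV. Examples

### A. Example 1: Three thrusters with a possible reversal

Consider the planar plant

$$B(g)=B_0\operatorname{diag}(g),\qquad B_0=\begin{bmatrix}1&0&-1\\0&1&-1\end{bmatrix},$$

where $g$ lies in the triangle with vertices $(-\frac12,1,1)$, $(1,-\frac12,1)$ and $(1,1,-\frac12)$. At each vertex, one thruster acts backwards at half power.

By Case 2 of Theorem 1, no gain makes all three vertices Hurwitz. In particular, the design problem of [1] is infeasible.

Now take $K=-2B_0^\top$ and $y=B_0^\top\sigma/\|\sigma\|$. Then $\|y\|_1=2\max_\ell|y_{(\ell)}|\ge\sqrt2$. At each vertex, apply (17) to the two forward thrusters and use (13). This gives

$$\frac d{dt}\|\sigma\|\le-\frac{\|y\|_1}4+\frac14\le-\frac{\sqrt2-1}4,$$

which extends to the whole triangle by convexity. Hence this saturating gain achieves $T(K)<10$.

### B. Example 2: Underwater vehicle

The vehicle model of [1], with all actuator gains equal to one and saturation level $30$, has

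$$B=\frac{30}{290}\begin{bmatrix}\psi_1&\psi_1&\psi_1&\psi_1\\\psi_1&-\psi_1&-\psi_1&\psi_1\\-\psi_2&\psi_2&-\psi_2&\psi_2\end{bmatrix},\qquad\psi_1=\frac{\sqrt2}2,\quad\psi_2=0.35.$$

The pseudoinverse $L$ minimizes the Frobenius norm and has rows of equal length, so it attains the minimum in (15). Also, $1/r$ is the maximum of $\|L^\top y\|$ over $\|y\|_1\le1$ with $y\perp(1,1,-1,-1)$. The extreme points of that set have two nonzero entries of modulus $1/2$. We obtain

$$T_{\rm ns}=\frac{29}{12}\sqrt{2\psi_1^{-2}+\psi_2^{-2}}\approx8.43\text{ s},\qquad T_{\rm sat}=\frac{29}{12}\sqrt{\psi_1^{-2}+\psi_2^{-2}}\approx7.70\text{ s}.$$

Avoiding saturation costs about $9.4\%$ here. By Theorem 2, the largest possible cost for a known plant with three states and four inputs is $\sqrt{3/2}-1\approx22.5\%$.

## V. Conclusion

For integrator plants with constant polytopic uncertainty, saturation can be necessary for stabilization by UVC exactly when there are at least two states and three inputs. This occurs on open sets of polytopes, and it does not need redundant actuators. For a known plant of full row rank, the benefit does need redundancy, and it is at most a factor $\sqrt{n(m-n+1)/m}$ in worst-case reaching time.

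The parameters of the square examples come from compactness arguments, and we have not estimated them. The exact worst-case ratio for $n\ge2$ and $m\ge n+2$ is also not determined here.
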